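\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb,hyperref}
\usepackage[left=3cm,right=3cm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\B}{\mathcal B}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title[Harmonic functions and shallow ReLU$^k$-networks]{Approximating harmonic functions by shallow ReLU$^k$-networks of logarithmic norm: A short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A harmonic function on a half-plane with boundary values $\mathrm{ReLU}^k$ does not belong to the $\mathrm{ReLU}^k$-Barron space. A theorem of Vaishampayan and Wojtowytsch states that it can nevertheless be approximated, with up to two derivatives and at algebraic rates in $\eps$, by explicit functions of Barron norm $O(|\log\eps|)$. We give a short and self-contained proof. The norm bound is read off from an exact network representation with Gaussian weights, and all upper bounds on the error follow from the homogeneity of one kernel. One endpoint case of the original statement is false, and we prove all the others. A separate argument shows that no logarithm is lost for any non-integer power of ReLU.
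\end{abstract}

\maketitle

\section{Introduction}

Neural PDE solvers such as the Deep Ritz method \cite{EY18} and physics-informed neural networks \cite{RPK19} can only succeed if the solution is close to a network of moderate size. For networks with one hidden layer and activation $\sigma_\alpha(s)=\max\{s,0\}^\alpha$, the size of the coefficients is measured by the norm of the Barron space $\B_\alpha$. One would therefore like to know whether Barron data lead to Barron solutions. The basic test case with a boundary is
\begin{equation}\label{eq pde}
\left\{\begin{array}{rll}
-\Delta u&=0&\text{in }\R^2_+=\{(x,y):y>0\}\\
u&=g&\text{on }\partial\R^2_+,
\end{array}\right.
\end{equation}
in particular when $g=\sigma_\alpha$ is a single neuron.

Elliptic equations with Barron data on the whole space are studied in \cite{CLL21}, and the obstruction caused by boundaries was observed in \cite{EW20}. Vaishampayan and Wojtowytsch \cite{VW24} solve \eqref{eq pde} in $\B_\alpha$ for $0<\alpha<1$ and show that this is impossible for $g=\sigma_k$ with $k\in\N$. Their main result \cite[Theorem 3.11]{VW24} says that the failure is only logarithmic. The explicit solution $u_k$ has regularizations $u_{\eps,k}$ of Barron norm $O(|\log\eps|)$ on a half-disk. For $k\ge2$, the $L^p$-error is of order $\eps^2$, and first and second derivatives converge at the rate $\eps^{2/p}$, apart from endpoint cases. The case $k=1$ is developed in \cite{Woj26}, which also covers rectangles and the Deep Ritz method. For $k\geq2$, the argument of \cite{VW24} is the only one known to us.

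We prove this theorem for the same functions $u_{\eps,k}$. As in \cite{VW24}, we split $u_{\eps,k}$ into a homogeneous part and a logarithmic part. Three tasks remain.

\begin{enumerate}
\item \emph{The norm of the logarithmic part.} The approach of \cite{VW24} combines an induction on derivatives, estimates in $H^{k+2}$ and $H^{k+3}$, interpolation, and a Fourier embedding theorem. We write down the network instead. For $z=x+iy$ and $P_k(z)=\Im z^k$,
\[
P_k(z)\log\Big(1+\frac{|z|^2}{\eps^2}\Big)=\frac4{k!}\,\E\int_0^\infty P_k(w)\,F(t)\,\sigma_k(w\cdot z-\eps t)\dd t,
\]
where $w$ is a standard Gaussian vector and $0\le F(t)\le4/(1+t)$. On a disk of radius $R$, only the neurons with $t<R|w|/\eps$ are active. Integrating $F$ up to this point gives $|\log\eps|$.

\item \emph{The norm of the homogeneous part.} A derivative of order $k+1$ is computed in closed form in \cite[Appendix B]{VW24}. Only its decay matters, and this is visible from the expansion at infinity.

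\item \emph{The error.} Values, gradients and Hessians are treated by separate calculations in \cite{VW24}. The derivative of the error with respect to $\eps$ is homogeneous in $(x,y,\eps)$, which gives one pointwise bound for derivatives of all orders.
\end{enumerate}

The proof uses only calculus and elementary integration theory. It also corrects two points. The Hessian estimate of \cite{VW24} is false for $(k,p)=(2,\infty)$, and the $H^{k+2}$-estimate used there for the norm bound does not hold. See Remarks \ref{remark statement} and \ref{remark sobolev}.

Independently of the main proof, we show that \eqref{eq pde} is solvable in $\B_\alpha$ for every $\alpha\in(0,\infty)\setminus\N$. This recovers \cite[Corollary 3.7]{VW24} and answers the question about $\alpha>1$ in \cite[Section 4]{VW24}.

Our tools are classical. Writing trigonometric ridge functions as integrals of step functions, and discarding the inactive biases on a bounded set, goes back to Barron \cite{Bar93}. Gaussian averages of cosines are familiar from random features \cite{RR07}. Our Gaussian integration by parts is a form of Hecke's identity \cite[Chapter IV]{SW71}, and harmonic polynomials are used to construct networks in \cite{Bac17,Lee26}. The representation of a function of one variable by its derivative of order $k+1$ is standard \cite{EW22,HSSB24}, and its use for homogeneous functions on a half-plane is taken from \cite{VW24}. Sharp embeddings of Sobolev and Besov spaces into $\B_k$ are available \cite{MSX24,LW26}, but we need no such theorem.

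Section \ref{section barron} introduces Barron spaces and proves the network formula. Section \ref{section pde} treats the Dirichlet problem, with the main theorem in Section \ref{section integer}. We comment on the scope of the method in Section \ref{section open}.

\subsection{Notation}
We identify $z=(x,y)$ with $x+iy$ and write $r=|z|$. The expression $w\cdot z$ always denotes the real inner product. On the closed upper half-plane, powers and logarithms are defined using the argument $\phi\in[0,\pi]$. We set $\N=\{1,2,\dots\}$ and
\[
B_R=\{r<R\},\qquad B_R^+=B_R\cap\R^2_+,\qquad \|\cdot\|_p=\|\cdot\|_{L^p(B_R^+)},\qquad P_k(z)=\Im z^k.
\]
Constants may change from line to line. Subscripts indicate what they depend on.

\section{\texorpdfstring{Barron spaces and an explicit ReLU$^k$-network}{Barron spaces and an explicit network}}\label{section barron}

\subsection{Definition and elementary properties}
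For $D\subseteq\R^d$ and $\alpha>0$, the space $\B_\alpha(D)$ consists of the functions $f$ for which
\[
\|f\|_{\B_\alpha(D)}=\inf\Big\{\E\big[|a|(|w|+|b|)^\alpha\big]\ :\ f(z)=\E\big[a\,\sigma_\alpha(w\cdot z+b)\big]\text{ for all }z\in D\Big\}
\]
is finite. The infimum runs over all probability distributions of $(a,w,b)\in\R\times\R^d\times\R$. We record three consequences of the definition.

First, if $a,w,b$ are measurable functions on a space with a $\sigma$-finite measure $\mu$, then
\begin{equation}\label{eq superposition}
\Big\|z\mapsto\int a\,\sigma_\alpha(w\cdot z+b)\dd\mu\Big\|_{\B_\alpha(D)}\le\int|a|\,(|w|+|b|)^\alpha\dd\mu
\end{equation}
whenever the right hand side is finite. To see this, choose a probability density $m>0$ and take the distribution of $(a/m,w,b)$ under $m\,\mu$.

Second, every homogeneous polynomial of degree $k\in\N$ belongs to $\B_k(\R^2)$. Indeed, the powers $(x+jy)^k$ with $0\le j\le k$ span these polynomials by Vandermonde's determinant, and $s^k=\sigma_k(s)+(-1)^k\sigma_k(-s)$.

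Third, $|\sigma_k^{(k)}|\le k!$ almost everywhere. By Fubini's theorem, the weak derivatives of $f\in\B_k(D)$ on an open set $D$ therefore satisfy
\begin{equation}\label{eq derivative}
\|\partial^\beta f\|_{L^\infty(D)}\le k!\,\|f\|_{\B_k(D)}\qquad\text{for }|\beta|=k.
\end{equation}

\subsection{A network for the logarithm}
Let $w$ be a standard Gaussian vector in $\R^2$, and let
\[
F(t)=\int_0^\infty\sin(t\tau)\,e^{-\tau^2/2}\dd\tau
\]
be the (rescaled) Dawson function. Clearly $|F|\le2$. An integration by parts gives
\[
tF(t)=\int_0^\infty(1-\cos t\tau)\,\tau e^{-\tau^2/2}\dd\tau\in[0,2],
\]
and hence
\begin{equation}\label{eq dawson}
0\le F(t)\le\frac4{1+t}\qquad\text{for }t\ge0.
\end{equation}

\begin{lemma}\label{lemma log}
For $k\in\N$, $\eps>0$ and $z\in\R^2$ we have
\begin{equation}\label{eq network}
P_k(z)\log\Big(1+\frac{r^2}{\eps^2}\Big)=\frac4{k!}\,\E\int_0^\infty P_k(w)\,F(t)\,\sigma_k(w\cdot z-\eps t)\dd t.
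\end{equation}
The norm of this function in $\B_k(B_R)$ is at most $C_k(1+R)^k\log(1+R/\eps)$.
\end{lemma}

\begin{proof}
Both sides of \eqref{eq network} vanish at the origin, so let $z\ne0$.

\textbf{Step 1. The logarithm.} The random variable $w\cdot z$ is a centered Gaussian of variance $r^2$. In particular, it is symmetric and $\E\cos(\lambda\,w\cdot z)=e^{-\lambda^2r^2/2}$. By Fubini's theorem,
\begin{equation}\label{eq step log}
\begin{aligned}
\int_0^\infty F(t)\,\Prob(w\cdot z>\eps t)\dd t
&=\frac12\,\E\int_0^{|w\cdot z|/\eps}F(t)\dd t
=\frac12\,\E\int_0^\infty\Big(1-\cos\frac{\tau\,w\cdot z}\eps\Big)e^{-\tau^2/2}\,\frac{\mathrm d\tau}\tau\\
&=\frac12\int_0^\infty\Big(e^{-\tau^2/2}-e^{-(1+r^2/\eps^2)\tau^2/2}\Big)\frac{\mathrm d\tau}\tau
=\frac14\log\Big(1+\frac{r^2}{\eps^2}\Big).
\end{aligned}
\end{equation}
The last equality is Frullani's integral $\int_0^\infty(e^{-s}-e^{-\lambda s})\,s^{-1}\dd s=\log\lambda$ with $s=\tau^2/2$.

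\textbf{Step 2. The polynomial factor.} Let $\gamma(w)=(2\pi)^{-1}e^{-|w|^2/2}$ and $L=\partial_{w_1}+i\partial_{w_2}$. Then
\[
L\gamma=-(w_1+iw_2)\gamma,\qquad L(w_1+iw_2)=0,\qquad L(w\cdot z)=x+iy.
\]
The first two identities give $(-L)^k\gamma=(w_1+iw_2)^k\gamma$. Since $\sigma_k^{(k-1)}$ is Lipschitz with derivative $k!\,1_{(0,\infty)}$, we may integrate by parts $k$ times to obtain
\[
\E\big[(w_1+iw_2)^k\,\sigma_k(w\cdot z-\eps t)\big]=\E\big[L^k\sigma_k(w\cdot z-\eps t)\big]=k!\,z^k\,\Prob(w\cdot z>\eps t).
\]
Take imaginary parts, multiply by $F(t)$ and integrate over $t>0$. By \eqref{eq step log}, the result is \eqref{eq network}. The estimate in the next step shows that the double integral converges absolutely.

\textbf{Step 3. The norm.} For $z\in B_R$, the integrand in \eqref{eq network} vanishes unless $\eps t<R|w|$. On this range we have $|w|+\eps t\le(1+R)|w|$. By \eqref{eq superposition} and \eqref{eq dawson}, the norm is at most
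\[
\frac4{k!}\,\E\int_0^{R|w|/\eps}|P_k(w)|\,F(t)\,(|w|+\eps t)^k\dd t
\le\frac{16\,(1+R)^k}{k!}\,\E\Big[|w|^{2k}\log\Big(1+\frac{R|w|}\eps\Big)\Big].
\]
Finally, $\log(1+R|w|/\eps)\le(1+|w|)\log(1+R/\eps)$ by Bernoulli's inequality, and all moments of $|w|$ are finite.
\end{proof}

\section{The Dirichlet problem in Barron spaces on a half-plane}\label{section pde}

\subsection{Explicit solutions}
The solutions of \eqref{eq pde} for $g=\sigma_\alpha$ found in \cite[Section 3.1]{VW24} can be written as
\[
u_\alpha=\Re z^\alpha-\cot(\pi\alpha)\Im z^\alpha\quad(\alpha\notin\N),\qquad\qquad
u_k=\Re z^k-\frac1\pi\Im\big(z^k\log z\big)\quad(k\in\N).
\]
They are harmonic as real parts of holomorphic functions, and they are continuous up to the boundary. They equal $r^\alpha$, respectively $r^k$, for $\phi=0$ and vanish for $\phi=\pi$, which is the boundary condition.

\subsection{Non-integer powers}
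This section is not needed for the main theorem. For $\alpha<1$, the Poisson integral is interpreted as a network in \cite{VW24}. It diverges for $\alpha>1$, so we use a Cauchy kernel with faster decay.

\begin{theorem}\label{theorem fractional}
Let $\alpha\in(0,\infty)\setminus\N$ and $g\in\B_\alpha(\R)$. Then \eqref{eq pde} has a solution with $\|u\|_{\B_\alpha(\R^2_+)}\le C_\alpha\|g\|_{\B_\alpha(\R)}$. If $\alpha<1$, it is the only solution in $\B_\alpha(\R^2_+)$.
\end{theorem}

\begin{proof}
Fix an integer $N>\alpha$, and let $x\in\R$ and $y\ge0$. The function $\zeta\mapsto(x+\zeta y)^\alpha\big(2i/(\zeta+i)\big)^N$ is holomorphic in the upper half-plane, continuous on its closure, and tends to zero at infinity. Cauchy's formula at $\zeta=i$ gives
\[
(x+iy)^\alpha=\frac1{2\pi i}\int_\R(x+ty)^\alpha\Big(\frac{2i}{t+i}\Big)^N\frac{\mathrm dt}{t-i}.
\]
For real $s$ we have $s^\alpha=\sigma_\alpha(s)+e^{i\pi\alpha}\sigma_\alpha(-s)$. Taking real and imaginary parts, we find real functions $\rho_\pm$ such that
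\[
u_\alpha(x,y)=\sum_\pm\int_\R\rho_\pm(t)\,\sigma_\alpha\big(\pm(x+ty)\big)\dd t,\qquad|\rho_\pm(t)|\le C_\alpha(1+|t|)^{-N-1}.
\]
Write $g(x)=\E[a\,\sigma_\alpha(wx+b)]$ with $\E[|a|(|w|+|b|)^\alpha]\le2\|g\|_{\B_\alpha(\R)}$, and set $u(x,y)=\E[a\,u_\alpha(wx+b,|w|y)]$. By \eqref{eq superposition},
\[
\|u\|_{\B_\alpha(\R^2_+)}\le2\|g\|_{\B_\alpha(\R)}\sum_\pm\int_\R|\rho_\pm(t)|\,(1+|t|)^\alpha\dd t\le C_\alpha\|g\|_{\B_\alpha(\R)}.
\]
By dominated convergence, $u$ is continuous up to the boundary, where it equals $g$. It has the mean value property by Fubini's theorem, so it is harmonic.

The difference of two solutions in $\B_\alpha(\R^2_+)$ extends by odd reflection to an entire harmonic function of growth $O(r^\alpha)$. If $\alpha<1$, it vanishes by Liouville's theorem.
\end{proof}

\subsection{Integer powers}\label{section integer}
Let $k\in\N$. The approximations of \cite{VW24} are
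\[
u_{\eps,k}=h_k-\frac1{2\pi}P_k\log(r^2+\eps^2),\qquad\text{where}\quad h_k(x,y)=\Big(\frac12+\frac1\pi\arctan\frac xy\Big)\Re z^k.
\]
Since $\arctan(x/y)=\pi/2-\phi$, we have $u_{0,k}=u_k$. Since $P_k(x,0)=0$, every $u_{\eps,k}$ has the boundary values $\sigma_k$.

\begin{lemma}\label{lemma homogeneous}
The function $h_k$ belongs to $\B_k(\R^2_+)$.
\end{lemma}

\begin{proof}
Consider the smooth function $f(s)=h_k(s,1)$. For $\pm s>1$ we have $\arctan s=\pm\pi/2-\arctan(1/s)$, so on each of these half-lines $f$ is a convergent Laurent series $\sum_{j\le k}c_j^\pm s^j$. Differentiating $k+1$ times removes the terms with $0\le j\le k$. Hence
\begin{equation}\label{eq decay}
|f^{(k+1)}(t)|\le C_k(1+|t|)^{-k-2}.
\end{equation}
The integral $\frac1{k!}\int_\R f^{(k+1)}(t)\,\sigma_k(s-t)\dd t$ therefore converges, and its $k$-th derivative in $s$ is $\int_{-\infty}^sf^{(k+1)}(t)\dd t$. Thus $f$ is the sum of this integral and a polynomial $q$ of degree at most $k$. For $y>0$, homogeneity yields
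\begin{equation}\label{eq homogeneous}
h_k(x,y)=y^kf(x/y)=y^kq(x/y)+\frac1{k!}\int_\R f^{(k+1)}(t)\,\sigma_k(x-ty)\dd t.
\end{equation}
The first term on the right is a homogeneous polynomial of degree $k$. The second has finite Barron norm by \eqref{eq superposition} and \eqref{eq decay}.
\end{proof}

We can now prove the main result, which is \cite[Theorem 3.11]{VW24} without its false endpoint.

\begin{theorem}\label{theorem main}
Let $k\in\N$, $R>0$, $p\in[1,\infty]$ and $0<\eps<\min\{R,1/2\}$.
\begin{enumerate}
\item We have $\|u_{\eps,k}\|_{\B_k(B_R^+)}\le C_{k,R}\,|\log\eps|$.

\item If $k\ge2$, then with $c_k>0$
\[
c_k\,R^{k-2+2/p}\,\eps^2\le\|u_{\eps,k}-u_k\|_p\le C_k\,R^{k-2+2/p}\,\eps^2.
\]

\item If $k\ge2$, then $\|\nabla(u_{\eps,k}-u_k)\|_p\le C_{k,R}\,\eps^{1+1/p}\le C_{k,R}\,\eps^{2/p}$.

\item If $k\ge3$, then $\|D^2(u_{\eps,k}-u_k)\|_p\le C_{k,R}\,\eps^{1+1/p}\le C_{k,R}\,\eps^{2/p}$. For $k=2$,
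\[
\|D^2(u_{\eps,2}-u_2)\|_p\le\begin{cases}C_R\,\eps^2|\log\eps|&\text{if }p=1,\\ C_p\,\eps^{2/p}&\text{if }1<p<\infty.\end{cases}
\]
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Step 1. The Barron norm.} Write
\[
u_{\eps,k}=h_k-\frac{\log\eps}\pi\,P_k-\frac1{2\pi}P_k\log\Big(1+\frac{r^2}{\eps^2}\Big).
\]
The functions $h_k$ and $P_k$ are Barron and do not depend on $\eps$. By Lemma \ref{lemma log}, the last term has norm at most $C_{k,R}|\log\eps|$. This proves (1).

\textbf{Step 2. A pointwise bound on the error.} The error is
\[
v:=u_k-u_{\eps,k}=\frac1{2\pi}P_k\log\Big(1+\frac{\eps^2}{r^2}\Big)=\frac1\pi\int_0^\eps t\,\frac{P_k(z)}{r^2+t^2}\dd t.
\]
The kernel $P_k(z)/(r^2+t^2)$ is smooth and homogeneous of degree $k-2$ in $(z,t)\in\R^3\setminus\{0\}$. Its derivatives of order $m$ are homogeneous of degree $k-2-m$ and bounded on the compact set $\{r+|t|=1\}$. Therefore
\begin{equation}\label{eq pointwise}
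|D^mv(z)|\le C_{k,m}\int_0^\eps t\,(r+t)^{k-2-m}\dd t\qquad\text{for all }m\ge0\text{ and }z\ne0.
\end{equation}

\textbf{Step 3. Integration.} Note that $r+t\le2R$ in \eqref{eq pointwise} if $z\in B_R^+$. For $m=0$ and $k\ge2$ we get $|v|\le C_kR^{k-2}\eps^2$, which gives the upper bound in (2). The lower bound follows from
\[
\log\Big(1+\frac{\eps^2}{r^2}\Big)\ge\frac{\eps^2}{2R^2}\qquad\text{and}\qquad
\|P_k\|_p=R^{k+2/p}\|P_k\|_{L^p(B_1^+)}\ge\frac2\pi\,R^{k+2/p}\|P_k\|_{L^1(B_1^+)}.
\]

For $m\le k-1$ we get
\[
|D^mv|\le C_{k,R}\int_0^\eps\frac t{r+t}\dd t\le C_{k,R}\min\Big\{\eps,\frac{\eps^2}r\Big\}.
\]
Since $1/r$ is integrable over $B_R^+$, it follows that $\|D^mv\|_p\le\|D^mv\|_1^{1/p}\|D^mv\|_\infty^{1-1/p}\le C_{k,R}\,\eps^{1+1/p}$. This proves (3), and (4) for $k\ge3$.

For $m=k=2$ and $p<\infty$, Minkowski's integral inequality and polar coordinates give
\[
\|D^2v\|_p\le C\int_0^\eps t\,\Big(\int_0^R(r+t)^{1-2p}\dd r\Big)^{1/p}\dd t\le
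\begin{cases}
C\int_0^\eps t\log(1+R/t)\dd t&\text{if }p=1,\\[1mm]
C_p\int_0^\eps t^{2/p-1}\dd t&\text{if }p>1.
\end{cases}
\]
These are bounded by $C_R\,\eps^2|\log\eps|$ and $C_p\,\eps^{2/p}$ respectively.
\end{proof}

The logarithm cannot be removed. The second claim below recovers \cite[Lemma 3.9 and Corollary 3.10]{VW24}.

\begin{corollary}\label{corollary sharp}
We have $\|u_{\eps,k}\|_{\B_k(B_R^+)}\ge\frac1\pi|\log\eps|-C_k$. No harmonic function on $B_R^+$ with boundary values $\sigma_k$ on $(-R,R)\times\{0\}$ belongs to $\B_k(B_R^+)$.
\end{corollary}

\begin{proof}
The derivatives of $h_k$ of order $k$ are bounded by Lemma \ref{lemma homogeneous} and \eqref{eq derivative}. Since $\partial_x^{k-1}\partial_yP_k=k!$, the product rule gives
\[
\Big|\partial_x^{k-1}\partial_yu_{\eps,k}+\frac{k!}{2\pi}\log(r^2+\eps^2)\Big|\le C_k\qquad\text{for all }\eps\ge0.
\]
Here we used that the terms in which the logarithm is differentiated are continuous and homogeneous of degree zero in $(z,\eps)\ne0$. The first claim follows from \eqref{eq derivative} as $r\to0$. For $\eps=0$ we see that $\partial_x^{k-1}\partial_yu_k$ is unbounded near the origin. By odd reflection, any other solution differs from $u_k$ by a function which is smooth near the origin. So \eqref{eq derivative} also gives the second claim.
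\end{proof}

\begin{remark}[Comparison of the statements]\label{remark statement}
Theorem \ref{theorem main} improves the rate $\eps^{2/p}$ of \cite{VW24} to $\eps^{1+1/p}$ for gradients, and for Hessians if $k\ge3$. There are three further differences.
\begin{enumerate}
\item The Hessian estimate in \cite{VW24} includes $(k,p)=(2,\infty)$. In this case it is false, since
\[
\partial_x\partial_y(u_2-u_{\eps,2})(0,y)=\frac1\pi\Big(\log\Big(1+\frac{\eps^2}{y^2}\Big)-\frac{2\eps^2}{y^2+\eps^2}\Big)\to\infty\qquad\text{as }y\to0.
\]
No other approximation in $\B_2$ can do better, because $D^2u_2$ is unbounded and \eqref{eq derivative} holds.

\item The factor $R^{2/p}$ in the second claim does not appear in \cite{VW24}. It lies between $1$ and $R^2$, so for fixed $R$ it can be absorbed into constants which are independent of $p$.

\item The domain is denoted by $B_R(0)$ in the statement in \cite{VW24}, although $u_k$ is defined on $\R^2_+$. If $h_k$ is extended to the plane by the right hand side of \eqref{eq homogeneous}, our proof also gives all four claims on the full disk.
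\end{enumerate}
\end{remark}

\begin{remark}[The Sobolev approach]\label{remark sobolev}
Let $U_\eps=P_k\log(r^2+\eps^2)$. The argument for the norm bound in \cite{VW24} passes through the estimate $\|U_\eps\|_{H^{k+2}(B_R)}^2\le C(1+|\log\eps|)$. However, $U_\eps(z)=\eps^kU_1(z/\eps)+2P_k(z)\log\eps$, and $U_1$ is not a polynomial on $B_1$. For $\eps\le R$ it follows that
\[
\|D^{k+2}U_\eps\|_{L^2(B_R)}=\eps^{-1}\|D^{k+2}U_1\|_{L^2(B_{R/\eps})}\ge c_k\,\eps^{-1}.
\]
Lemma \ref{lemma log} thus also closes a gap in the original proof.
\end{remark}

\section{Limitations and open questions}\label{section open}

Our arguments rely on explicit solutions and on homogeneity, and hence on a flat boundary. For $k=1$, rectangles are treated in \cite{Woj26}. We do not address corners for $k\ge2$, or curved boundaries.

The lower bounds in Theorem \ref{theorem main} and Corollary \ref{corollary sharp} concern the particular family $u_{\eps,k}$. The theorem shows that the $L^p$-distance from $u_k$ to the ball of radius $s$ in $\B_k(B_R^+)$ decays at least exponentially in $s$. We have not determined the optimal rate.

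\end{document}
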